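\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Saturating the Single-Copy Quantum Cram\'{e}r-Rao Bound at Every Parameter Value: A Local Classification of Full-Rank and Nondegenerate Models by the $n$-Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is NP-hard to decide whether a single-copy measurement saturates the multiparameter quantum Cram\'{e}r-Rao bound (QCRB) at one parameter value. This paper determines the structure of nondegenerate models that saturate it at every parameter value. Here the states have rank $r$ in dimension $N$ and depend on $p\geq 2$ parameters, and nondegeneracy is a rank condition on the off-diagonal blocks of the symmetric logarithmic derivatives (SLDs). It holds for all full-rank models, and it holds generically among states with commuting SLDs when $(p+1)\lfloor r/3\rfloor\geq N$. A nondegenerate model is shown to be saturable everywhere if and only if, near each point of an open dense set, it is a submodel of a model built from a solution of the $n$-wave equation of soliton theory. One curve of states determines that solution. Conversely, every smooth curve of full-rank states whose SLD has simple spectrum lies in an everywhere saturable model with the maximal number $N-1$ of parameters, and this model is unique near the curve. For a nondegenerate orbit of a connected group of unitaries, saturation forces the commutator subgroup to fix the probe and forces $p\leq N-r/2$. Consequently, no rotation-sensitive full-rank probe saturates the QCRB for an unknown rotation in three dimensions, and the largest number of phases that can be estimated at the QCRB with a full-rank probe is exactly $\lfloor N/2\rfloor$. An example of rank two shows that the classification fails without nondegeneracy.
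\end{abstract}

\section{Introduction}

The quantum Cram\'{e}r-Rao bound (QCRB) is the usual benchmark for the precision of a quantum sensor. With several parameters it need not be achievable, because different parameters can call for incompatible measurements. Whether it can be achieved by measuring one copy of the state at a time was listed as a principal open problem of quantum information theory in \cite{HRZ22}.

Most work on this problem fixes one parameter value. The answer at a point is known for pure states \cite{Matsumoto02} and for full-rank states \cite{Matsumoto97,SYH20}. For intermediate ranks, partial commutativity of the symmetric logarithmic derivatives (SLDs) is necessary \cite{Yang19} but not sufficient \cite{CSLA24,YIP26}, and the general decision problem is NP-hard \cite{NP26}.

However, the true parameter is unknown. For the QCRB to describe the performance of a sensor over its operating range, it has to be saturable on an open set of parameter values. Nurdin \cite{Nurdin24} proposed to describe saturability by a system of partial differential equations (PDEs) on the parameter space. This suggests a question that pointwise criteria leave open: which families of states are saturable everywhere? Families that admit one fixed optimal measurement are the obvious examples. Beyond them, the requirement is a heavily overdetermined nonlinear system, and it is not evident what solutions it has.

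This paper answers the question for full-rank models, and for rank-deficient models that satisfy an explicit rank condition, called nondegeneracy below. There are four results.
\begin{enumerate}
\item For nondegenerate models, saturability at a point is decided by linear algebra. If it holds everywhere, then there is a unique commuting choice of SLDs and it defines a closed one-form (Theorem \ref{thm:linear}).
\item Every smooth curve of states, with an SLD that has a constant number $n\geq2$ of distinct eigenvalues, extends to an everywhere saturable family with $n-1$ parameters. The extension is obtained by solving the $n$-wave equation, and it exists on an explicit box with no smallness or analyticity assumption (Theorem \ref{thm:extension}).
\item A nondegenerate model is saturable everywhere if and only if it is a submodel of such an extension near each point of an open dense set (Theorem \ref{thm:main}). This is the main result.
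\item If a nondegenerate orbit of a connected group of unitaries is saturable, then the group acts on it through an abelian quotient, and the orbit has at most $N-r/2$ parameters. Here $N$ is the Hilbert space dimension and $r$ is the rank (Theorem \ref{thm:orbit}). For full-rank probes the resulting bound $\lfloor N/2\rfloor$ is attained.
\end{enumerate}
The last result also applies to the pointwise problem, since an orbit is saturable everywhere as soon as it is saturable at one point. Pure probes can saturate the QCRB for a three-dimensional field \cite{BD16} and for $N-1$ phases \cite{Matsumoto02}. With a full-rank probe the first task becomes impossible, whatever the design of the probe, and in the second about half of the phases are lost.

The closest earlier results lie in two separate literatures. Matsumoto \cite{Matsumoto97} derived the basic differential identity for full-rank models. The same equations occur in the theory of curved flats \cite{FP96,Terng97,TW04}, where their relation to the $n$-wave equation is known. The two do not appear to have been connected before. Section \ref{sec:existing} specifies what follows from combining them and what is added here.

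Section \ref{sec:prelim} fixes the setting and Section \ref{sec:existing} reviews earlier work. Section \ref{sec:main} contains the theorems, their proofs and two examples, and Section \ref{sec:conclu} concludes. The Cauchy problem for the $n$-wave equation is solved in Appendix \ref{app:cauchy}.

\vspace{0.3cm}
\noindent\textbf{Notation.} The adjoint of $X$ is $X^{\dag}$ and its Hilbert-Schmidt norm is $\|X\|$. Commutators and anticommutators are written $[X,Y]$ and $\{X,Y\}$, and $i=\sqrt{-1}$. The exterior derivative is $\dd$. Wedge products of operator-valued forms use the operator product. Thus for $L=\sum_l L_l\,\dd\theta_l$ the components of $L\wedge L$ are $[L_l,L_m]$, and those of $\dd L$ are $\partial_lL_m-\partial_mL_l$. For a vector $w$ we write $L(w)=\sum_l w_lL_l$. Smooth means $C^{\infty}$.

\section{Preliminaries}
\label{sec:prelim}

Let $\cH$ be a Hilbert space of finite dimension $N\geq2$. A {\em model} is a smooth family of density operators $\rho_{\theta}$ of constant rank $r$, where $\theta$ ranges over an open set $\Theta\subseteq\mathbb{R}^p$ and the derivatives $\partial_l\rho_{\theta}$ are linearly independent. Unless stated otherwise, $p\geq2$. The argument $\theta$ is usually omitted. The support and kernel of $\rho$ are $\cH_+$ and $\cH_0$, the projections onto them are $P_+$ and $P_0$, and $r_0=N-r$.

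An SLD for $\theta_l$ is a Hermitian solution of $\partial_l\rho=\{L_l,\rho\}/2$. Relative to $\cH=\cH_+\oplus\cH_0$, write
\begin{equation}
L_l=\left[\begin{array}{cc}A_l&B_l\\ B_l^{\dag}&K_l\end{array}\right]. \label{eq:blocks}
\end{equation}
The model determines $A_l$ and $B_l$, and they are smooth in $\theta$. The Hermitian block $K_l$ is free. We call $L=\sum_lL_l\,\dd\theta_l$ an SLD form. The quantum Fisher information matrix $F_{lm}=\Re\,\tr(\rho L_lL_m)$ is positive definite. It dominates the classical Fisher information matrix of every positive operator-valued measure (POVM), and saturation of the QCRB means that the two are equal.

Let $\{E_k\}$ be a finite POVM with non-zero elements. An element is {\em regular} if $\tr(\rho E_k)>0$ and {\em null} otherwise. We use the equality conditions of \cite{Yang19} (see also \cite[Lemma 2]{Nurdin24}) as the working definition.

\begin{definition}
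\label{def:sat}
The QCRB is {\em saturable} at $\theta$ if some POVM has the following two properties. For each regular $E_k$ there are real numbers $c^k_l$ with
\begin{equation}
E_kL_lP_+=c^k_lE_kP_+,\quad l=1,\ldots,p. \label{eq:sat}
\end{equation}
For each null $E_k$, the operators $E_kL_lP_+$, $l=1,\ldots,p$, are real multiples of one operator. A model is {\em everywhere saturable} if this holds at each $\theta\in\Theta$. No continuity of the POVM in $\theta$ is assumed.
\end{definition}

This convention credits null outcomes with their limiting contribution to the Fisher information. If they are omitted instead, the Cauchy-Schwarz inequality shows that saturation is equivalent to \eqref{eq:sat} for all $k$. Every result below is valid under both conventions. Indeed, the necessity arguments use only Definition \ref{def:sat}, and all the measurements constructed satisfy \eqref{eq:sat} for all $k$.

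\section{Overview of existing results}
\label{sec:existing}

If the SLDs can be chosen to commute, then their joint spectral projections satisfy \eqref{eq:sat}. For full-rank states commutativity is also necessary, by a theorem of Nagaoka \cite[Theorem 1]{Matsumoto97}. In general, saturation without null contributions is equivalent to the existence of commuting SLDs on some enlarged Hilbert space \cite{SYH20}. It implies the one-sided condition $[L_l,L_m]P_+=0$ for some choice of the $K_l$ \cite{IYP26}, and hence partial commutativity \cite{Yang19},
\begin{equation}
[A_l,A_m]+B_lB_m^{\dag}-B_mB_l^{\dag}=0\quad\forall l,m. \label{eq:pcc}
\end{equation}
Conditions 1 and 3 of \cite{Nurdin24} ask that $[A_l,A_m]$ and $B_lB_m^{\dag}-B_mB_l^{\dag}$ vanish separately, and the PDEs of that paper concern a moving orthonormal frame of $\cH_+$.

Matsumoto \cite{Matsumoto97} called a full-rank model {\em locally quasi-classical} if its SLDs commute at each point. He showed that such a model satisfies
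\begin{equation}
L\wedge L=0,\qquad \dd L=0, \label{eq:flat}
\end{equation}
so that Uhlmann's connection is flat on it. He also gave a normal form for the smaller class of {\em quasi-classical} models, in which SLDs at different points commute and one measurement is optimal throughout. No normal form is given there for the larger class.

In differential geometry, \eqref{eq:flat} is the curved flat system of Ferus and Pedit \cite{FP96}. Its immersed solutions of maximal dimension are gauge equivalent to solutions of the $n$-wave equation \cite[Theorem 2.9]{TW04}. A result of Bryant shows that regular real analytic curves extend locally and uniquely to such solutions \cite[Proposition 4.1]{TW04}. Inverse scattering gives global solutions for rapidly decaying data on a straight line \cite{Terng97,TU97}.

Combining these facts with \cite{Matsumoto97} would give the local normal form for full-rank models with $p=N-1$, together with a local extension theorem for analytic curves. The present paper treats rank-deficient states, every $p$, arbitrary eigenvalue multiplicities and arbitrary smooth curves, and it derives the consequences for unitary models. The proofs do not rely on the cited geometric results.

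\section{Main results and discussion}
\label{sec:main}

The hypothesis on rank-deficient models involves only the blocks $B_l:\cH_0\to\cH_+$. Put $B=\sum_lB_l\,\dd\theta_l$.

\begin{definition}
\label{def:nondeg}
A model is {\em nondegenerate} at $\theta$ if the only $\cH_0$-valued two-form $s$ with $B\wedge s=0$ is $s=0$. In components, vectors $s_{lm}=-s_{ml}\in\cH_0$ that satisfy
$$
B_js_{lm}+B_ls_{mj}+B_ms_{jl}=0\quad\forall j,l,m
$$
must all vanish. A model is nondegenerate if this holds at each $\theta\in\Theta$.
\end{definition}

The condition is open and does not depend on the coordinates. For $p=3$ it says that $[\,B_1\;B_2\;B_3\,]$ has rank $3r_0$. Maps of this kind are known as Koszul flattenings. Related rank conditions give uniqueness theorems for commuting extensions of matrices and for tensor decompositions \cite{Koiran24,KMW24}. The first lemma describes the range of the hypothesis.

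\begin{lemma}
\label{lem:generic}
Every full-rank model is nondegenerate, and nondegeneracy implies $(p+1)r\geq3N$. Conversely, suppose that $(p+1)\lfloor r/3\rfloor\geq N$. Write the data of a rank-$r$ state with commuting SLDs, in a joint eigenbasis, as
$$
\rho\propto VV^{\dag},\qquad L=\mathrm{diag}(\omega_1,\ldots,\omega_N)-\bar\omega I.
$$
Here $V\in\mathbb{C}^{N\times r}$, the $\omega_k$ are real covectors, and $\bar\omega$ is fixed by $\tr(\rho L)=0$. These data are nondegenerate for all $(V,\omega)$ outside a proper real algebraic subset.
\end{lemma}
\begin{proof}
There is nothing to check when $\cH_0=0$. In general, injectivity requires $r_0\binom{p}{2}\leq r\binom{p}{3}$, which is the stated inequality.

Let $y_1,\ldots,y_N$ be the columns of $V^{\dag}$. Nondegeneracy says that scalar two-forms $s_1,\ldots,s_N$ vanish whenever $\sum_ks_k\otimes y_k=0$ and $\sum_k(\omega_k\wedge s_k)\otimes y_k=0$. Adjoin a new covector $\dd\theta_0$ and set $\hat\omega_k=\dd\theta_0+\omega_k$. The two equations combine into
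\begin{equation}
\sum_k(\hat\omega_k\wedge s_k)\otimes y_k=0. \label{eq:koszul}
\end{equation}
The coefficients are polynomial in the real coordinates of $(V,\omega)$, so one nondegenerate instance suffices.

Choose each $\omega_k$ from $\{0,\dd\theta_1,\ldots,\dd\theta_p\}$, using no value more than $\lfloor r/3\rfloor$ times. Choose $V$ so that any $r$ of the $y_k$ are independent. The $p+1$ possible values of $\hat\omega_k$ form a basis of covectors. In this basis, each component of the three-form \eqref{eq:koszul} involves at most $r$ indices $k$. Hence $\hat\omega_k\wedge s_k=0$ for each $k$, and the terms containing $\dd\theta_0$ give $s_k=0$.
\end{proof}

\begin{theorem}
\label{thm:linear}
If a model is nondegenerate at $\theta$, then the following are equivalent at $\theta$:
\begin{enumerate}
\item[i)] The QCRB is saturable.
\item[ii)] Equation \eqref{eq:pcc} holds, and the linear system
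\begin{equation}
B_lK_m-B_mK_l=A_mB_l-A_lB_m\quad\forall l,m \label{eq:linear}
\end{equation}
has a Hermitian solution $K_1,\ldots,K_p$.
\item[iii)] The SLDs can be chosen to commute on $\cH$.
\end{enumerate}
The commuting choice is unique. If a nondegenerate model is saturable on a dense subset of $\Theta$, then it is everywhere saturable, and its commuting SLD form is smooth and satisfies \eqref{eq:flat}.
\end{theorem}
\begin{proof}
Applying Definition \ref{def:nondeg} to each column of an operator-valued two-form $S$ gives the cancellation rule
\begin{equation}
P_+S=0\ \hbox{ and }\ P_+L\wedge S=0\quad\Longrightarrow\quad S=0. \label{eq:cancel}
\end{equation}

Assume i). We first show that the POVM has no null element. The range of a null element contains a non-zero vector $e\in\cH_0$. By Definition \ref{def:sat}, $Be=c\otimes y$ for some real covector $c$ and some vector $y$. Since $p\geq2$, there is a non-zero scalar two-form $\alpha$ with $c\wedge\alpha=0$. Then $s=\alpha\otimes e$ contradicts nondegeneracy.

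So \eqref{eq:sat} holds for all $k$. The Hermitian operators $\widetilde L_l=\sum_kc^k_lE_k$ satisfy $\widetilde L_lP_+=L_lP_+$ and are therefore SLDs. Moreover,
$$
\widetilde L_l\widetilde L_mP_+=\sum_kc^k_lE_kL_mP_+=\sum_kc^k_lc^k_mE_kP_+
$$
is symmetric in $l$ and $m$. Taking adjoints gives $P_+[\widetilde L_l,\widetilde L_m]=0$. The two blocks of this identity are \eqref{eq:pcc} and \eqref{eq:linear}, which proves ii).

Assume ii), insert the solution into \eqref{eq:blocks}, and put $T=L\wedge L$. Then $P_+T=0$, and associativity gives $P_+L\wedge T=P_+T\wedge L=0$. Thus $T=0$ by \eqref{eq:cancel}, which is iii). Finally, iii) implies i) because the joint spectral projections satisfy \eqref{eq:sat}.

The linear map $K\mapsto B\wedge K$ in \eqref{eq:linear} is injective. Indeed, $B\wedge K=0$ implies $B\wedge(K\wedge\dd\theta_l)=0$, so $K\wedge\dd\theta_l=0$ for all $l$. As $p\geq2$, this forces $K=0$. Uniqueness follows. It also follows that, for a nondegenerate model, the least-squares solution of \eqref{eq:linear} is smooth in $\theta$. The set where this solution is Hermitian and exact, and where \eqref{eq:pcc} holds, is therefore closed in $\Theta$. If it is dense, it is all of $\Theta$.

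It remains to show that $S=\dd L$ vanishes. The exterior derivative of $2\,\dd\rho=L\rho+\rho L$ is
$$
0=\{S,\rho\}-\tfrac12[L\wedge L,\rho]=\{S,\rho\}.
$$
Since $\rho\geq0$, this gives $\rho S=0$ on $\Theta$. Differentiating again and using $\dd S=0$, we obtain
$$
0=2\,\dd\rho\wedge S=(L\rho+\rho L)\wedge S=\rho L\wedge S.
$$
Now \eqref{eq:cancel} gives $S=0$.
\end{proof}

\vspace{0.2cm}
We now construct the families that appear in the classification. Fix non-zero orthogonal projections $Q_1,\ldots,Q_n$ with sum $I$, where $n\geq2$, and write $X_{ab}=Q_aXQ_b$. A {\em box} is a set of the form
$$
\cB=\{u\in\mathbb{R}^n\mid u_m-u_{m+1}\in I_m,\ m=1,\ldots,n-1\},
$$
where the $I_m$ are intervals. Put $\mathbf{1}=(1,\ldots,1)$. Consider smooth Hermitian-valued functions $\gamma$ on an open box that satisfy $\gamma_{aa}=0$ and $\gamma(u+s\mathbf{1})=\gamma(u)$. The {\em $n$-wave equation} \cite{ZM75,Terng97}, in block form, is
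\begin{equation}
\frac{\partial\gamma_{ab}}{\partial u_c}=\gamma_{ac}\gamma_{cb}\quad\hbox{for distinct }a,b,c. \label{eq:nwave}
\end{equation}
Equivalently, for all $a\neq b$,
\begin{equation}
\Bigl(\dd\gamma_{ab}-\sum_{c\neq a,b}\gamma_{ac}\gamma_{cb}\,\dd(u_c-u_a)\Bigr)\wedge\dd(u_a-u_b)=0. \label{eq:nwave-form}
\end{equation}

\begin{lemma}
\label{lem:construction}
Let $\gamma$ solve \eqref{eq:nwave} on an open box. There are a unitary-valued function $U$ and an invertible-valued function $W$ on the box such that
\begin{equation}
(U^{\dag}\dd U)_{ab}=\gamma_{ab}\,\dd(u_a-u_b),\qquad \dd W=\frac12\sum_a\Pi_a\,\dd u_a\,W, \label{eq:frame}
\end{equation}
where $\Pi_a=UQ_aU^{\dag}$. Their values at one point can be prescribed, and these values determine them. For any density operator $\sigma_0$, the states
\begin{equation}
\sigma(u)=\frac{W(u)\sigma_0W(u)^{\dag}}{\tr(W(u)\sigma_0W(u)^{\dag})} \label{eq:sigma}
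\end{equation}
have constant rank and depend only on the $n-1$ differences $u_m-u_{m+1}$. The projective measurement $\{\Pi_a(u)\}$ saturates their QCRB at every $u$. With $\pi_a=\tr(\sigma\Pi_a)$, the Fisher information is the quadratic form $\sum_a\pi_a\,\dd u_a^2-(\sum_a\pi_a\,\dd u_a)^2$.
\end{lemma}
\begin{proof}
Let $\Omega_{ab}=\gamma_{ab}\,\dd(u_a-u_b)$, so that $\Omega$ is skew-Hermitian. The $(a,b)$ block of $\dd\Omega+\Omega\wedge\Omega$ is the left side of \eqref{eq:nwave-form} when $a\neq b$. The diagonal blocks vanish because $\Omega_{ab}\wedge\Omega_{ba}=0$. Hence $\dd U=U\Omega$ is integrable on the box.

Put $\Lambda=\sum_a\Pi_a\,\dd u_a$. Then $\Lambda\wedge\Lambda=0$, and direct differentiation gives
\begin{equation}
(U^{\dag}\,\dd\Lambda\,U)_{ab}=\dd(u_a-u_b)\wedge(U^{\dag}\dd U)_{ab}. \label{eq:dLambda}
\end{equation}
The right side is zero, so $\dd W=\Lambda W/2$ is integrable too. Translation by $s\mathbf{1}$ leaves $U$ unchanged and multiplies $W$ by $e^{s/2}$. Finally, $\Lambda-\tr(\sigma\Lambda)I$ is an SLD form for $\sigma$. Its components are real combinations of the $\Pi_a$, which gives the last two assertions.
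\end{proof}

\vspace{0.2cm}
We call $(\sigma,\Pi_1,\ldots,\Pi_n)$ an {\em $n$-wave model}. Its Fisher information on $\mathbb{R}^n/\mathbb{R}\mathbf{1}$ is nonsingular exactly where all $\pi_a>0$, and hence everywhere if $\sigma_0$ has full rank. A {\em submodel} is a family $\sigma(u(\theta))$ with $u(\theta)$ smooth. Submodels are saturated by $\{\Pi_a(u(\theta))\}$. The solution $\gamma=0$ gives models with a fixed optimal measurement.

The next theorem shows that a single curve supplies the free data of an $n$-wave model.

\begin{theorem}
\label{thm:extension}
Let $\rho_t$ be a smooth curve of states on an open interval $\mathcal{I}$ containing $0$, and let $L_t$ be a smooth choice of its SLD. Suppose that $L_t$ has exactly $n\geq2$ distinct eigenvalues $\ell_1(t)>\cdots>\ell_n(t)$ for all $t$, with spectral projections $\Pi_{a,t}$. Put $v_a(t)=\int_0^t\ell_a(s)\,\dd s$ and
$$
\cB=\{u\mid u_m-u_{m+1}\in(v_m-v_{m+1})(\mathcal{I}),\ m=1,\ldots,n-1\}.
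$$
There is exactly one $n$-wave model on $\cB$ with $\sigma(v(t))=\rho_t$ and $\Pi_a(v(t))=\Pi_{a,t}$ for all $t$ and $a$. It will be called the {\em envelope} of the curve.
\end{theorem}
\begin{proof}
The eigenvalues and projections are smooth because their number is constant. Set $Q_a=\Pi_{a,0}$. Choose a smooth unitary $U_t$ with $U_0=I$ and $U_tQ_aU_t^{\dag}=\Pi_{a,t}$. Any two choices differ by a block-diagonal right factor. Solving a linear ordinary differential equation (ODE) for this factor, we find a unique choice for which the diagonal blocks of $U_t^{\dag}\dot U_t$ vanish. Define a Hermitian $g(t)$ by $g_{aa}=0$ and
$$
(U_t^{\dag}\dot U_t)_{ab}=(\ell_a-\ell_b)\,g_{ab},\quad a\neq b.
$$

By Lemma \ref{lem:cauchy} in Appendix \ref{app:cauchy}, equation \eqref{eq:nwave} has a unique solution on all of $\cB$ with $\gamma(v(t))=g(t)$. Apply Lemma \ref{lem:construction} with $U(0)=W(0)=I$ and $\sigma_0=\rho_0$. Then $U(v(t))$ and $U_t$ solve the same ODE, so $\Pi_a(v(t))=\Pi_{a,t}$. Along the curve we therefore have $\dot W=L_tW/2$. Thus $W\rho_0W^{\dag}$ and $\rho_t$ both solve $\dot X=\{L_t,X\}/2$, and they agree.

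For uniqueness, take any $n$-wave model with the stated properties. We can multiply its $U$ on the right by a constant unitary, and conjugate the $Q_a$ and $\gamma$ accordingly, so that $U(0)=I$. This changes neither $\sigma$ nor the $\Pi_a$. By \eqref{eq:frame}, $U(v(t))$ then has the properties that characterize $U_t$. Hence $\gamma(v(t))=g(t)$. This determines $\gamma$, and with it $U$ and $\sigma$.
\end{proof}

\vspace{0.2cm}
For a nondegenerate and everywhere saturable model, let $n(\theta)$ be the number of joint eigenspaces of the commuting SLDs. It is the largest number of distinct eigenvalues of $L(w)$ over $w\in\mathbb{R}^p$. We call $w$ {\em generic} if it attains this number, which excludes only finitely many hyperplanes. The function $n(\theta)$ is integer-valued, bounded and lower semicontinuous. Hence the set $\Theta^{\circ}$ on which it is locally constant is open and dense.

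\begin{theorem}
\label{thm:main}
A nondegenerate model is everywhere saturable if and only if it is a submodel of an $n$-wave model near each point of an open dense subset of $\Theta$, where $n$ may depend on the point.

More precisely, suppose that it is everywhere saturable. Let $\theta_*\in\Theta^{\circ}$, and let $\theta(t)$ be a short smooth path with $\theta(0)=\theta_*$ and $\dot\theta(0)$ generic. Let $\sigma$ be the envelope of the curve $\rho_{\theta(t)}$, taken with the SLD $L(\dot\theta(t))$ from the commuting SLD form. Then near $\theta_*$,
$$
\rho_{\theta}=\sigma(u(\theta)),\qquad L=\sum_a\Pi_a(u(\theta))\,\dd u_a(\theta),
$$
for a smooth map $u$ that is an immersion modulo $\mathbb{R}\mathbf{1}$. Moreover $p\leq N-1$, and $\Theta^{\circ}=\Theta$ when $p=N-1$.
\end{theorem}
\begin{proof}
Sufficiency follows from Lemma \ref{lem:construction} and the last part of Theorem \ref{thm:linear}. For necessity, we first put $L$ in the form \eqref{eq:frame}, adapting the gauge transformation of \cite[Theorem 2.9]{TW04}. We then identify the result with the envelope.

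Let $n=n(\theta_*)$. Near $\theta_*$ the operator $L(\dot\theta(0))$ has exactly $n$ distinct eigenvalues, so its spectral projections $\widetilde\Pi_a$ are smooth and are the joint ones. Label them by decreasing eigenvalue. Then $L=\sum_a\omega_a\widetilde\Pi_a$ with smooth real one-forms $\omega_a$, and $\omega_a-\omega_b$ vanishes nowhere for $a\neq b$.

By Theorem \ref{thm:linear}, $\dd L=0$. Since $\widetilde\Pi_b(\dd\widetilde\Pi_a)\widetilde\Pi_b=0$ for all $a$ and $b$, the diagonal blocks of this equation give $\dd\omega_a=0$. Write $\omega_a=\dd u_a$ with $u(\theta_*)=0$.

Set $Q_a=\widetilde\Pi_a(\theta_*)$. Choose a smooth unitary $\widetilde U$ with $\widetilde U(\theta_*)=I$ and $\widetilde\Pi_a=\widetilde UQ_a\widetilde U^{\dag}$, and put $\Omega=\widetilde U^{\dag}\dd\widetilde U$. The computation \eqref{eq:dLambda} gives $\dd(u_a-u_b)\wedge\Omega_{ab}=0$. Hence
$$
\Omega_{ab}=\widetilde\gamma_{ab}\,\dd(u_a-u_b),\quad a\neq b,
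$$
for a smooth Hermitian function $\widetilde\gamma(\theta)$ with zero diagonal blocks. In particular $\Omega_{ab}\wedge\Omega_{ba}=0$ for $a\neq b$. The diagonal blocks of $\dd\Omega+\Omega\wedge\Omega=0$ therefore read
\begin{equation}
\dd\Omega_{aa}+\Omega_{aa}\wedge\Omega_{aa}=0. \label{eq:berry}
\end{equation}
So we can multiply $\widetilde U$ by a block-diagonal unitary, equal to $I$ at $\theta_*$, to arrange that all $\Omega_{aa}=0$. With $\widetilde\gamma$ redefined accordingly, the off-diagonal blocks say that $\widetilde\gamma$ satisfies \eqref{eq:nwave-form}, read as an identity between forms in $\theta$.

Let $\gamma$ be the solution that defines the envelope. Along the path, $u$ and $\widetilde U$ coincide with $v(t)$ and $U_t$ from the proof of Theorem \ref{thm:extension}. Hence $\Delta=\widetilde\gamma-\gamma\circ u$ vanishes on the path. The function $\gamma\circ u$ is defined near $\theta_*$, and it also satisfies \eqref{eq:nwave-form}.

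Take coordinates $(t,\theta')$ in which the path is $\theta'=0$. For a unit vector $e\in\mathbb{R}^{p-1}$, restrict to the half-plane $\theta'=se$, $s\geq0$. Subtracting the two instances of \eqref{eq:nwave-form} gives
$$
\|\partial_s\Delta_{ab}-c_{ab}\,\partial_t\Delta_{ab}\|\leq C\|\Delta\|,\qquad c_{ab}=\frac{\partial_s(u_a-u_b)}{\partial_t(u_a-u_b)}.
$$
The denominators are non-zero near $\theta_*$ because $\dot\theta(0)$ is generic. So the real speeds $c_{ab}$ are bounded by some $M\geq1$, and $C$ and $M$ can be taken independent of $e$. For small $\varepsilon$, every characteristic through a point of the triangle $|t|+Ms\leq\varepsilon$ runs back to $s=0$ inside the triangle. Integration along characteristics and Gronwall's inequality give $\Delta=0$ on the triangle. As $e$ varies, these triangles cover a neighborhood of $\theta_*$.

Thus $\widetilde U$ and $U\circ u$ solve the same linear system with the same initial value, and they coincide. This gives the formula for $L$, and also $\dd(W\circ u)=L\,(W\circ u)/2$. Therefore $(W\circ u)\rho_{\theta_*}(W\circ u)^{\dag}$ and $\rho_{\theta}$ both solve $\dd X=\{L,X\}/2$, and $\rho_{\theta}=\sigma(u(\theta))$. Independence of the $\partial_l\rho$ makes $u$ an immersion modulo $\mathbb{R}\mathbf{1}$.

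Finally, at every $\theta$ the operators $I,L_1,\ldots,L_p$ are linearly independent, and they lie in the span of $n(\theta)$ projections. So $p+1\leq n(\theta)\leq N$, which proves the last assertion.
\end{proof}

\begin{corollary}
\label{cor:curve}
Let $\rho_t$ be a smooth curve of full-rank states whose SLD has simple spectrum for all $t$. Its envelope is an everywhere saturable model with $N-1$ parameters. Suppose that another everywhere saturable model satisfies $\rho_{\theta(t)}=\rho_t$ along a smooth path. Then near each $\theta(t)$ it is a submodel of the envelope, and if $p=N-1$ it is a reparameterization of an open part of the envelope.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:extension} with $n=N$. In the second model $n(\theta)=N$ near the path and $\dot\theta(t)$ is generic, so Theorem \ref{thm:main} applies. By uniqueness, the envelope of a subarc is a restriction of the whole envelope, up to a translation of $u$.
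\end{proof}

\vspace{0.2cm}
The local description is thus a choice of one curve of states, followed by a choice of a $p$-dimensional submanifold of a box. When $n=N$, the data $g$ consist of $N(N-1)$ arbitrary real functions of one variable. The quasi-classical models correspond to $g=0$.

Equation \eqref{eq:berry} relates the theorem to \cite{Nurdin24}. The corrected PDEs of that paper, with their diagonal terms set to zero, ask for a parallel frame of the support of $\rho$. What saturability provides, under the hypotheses of Theorem \ref{thm:main}, is a parallel frame of each outcome subspace of the optimal measurement.

We turn to unitary models. Let $G$ be a connected Lie group of unitaries on $\cH$, with Lie algebra $\mathfrak{g}$. In local coordinates, the orbit $\{g\rho g^{\dag}\mid g\in G\}$ of a probe state $\rho$ is a model. By covariance, saturability holds either at all of its points or at none, and the same is true of nondegeneracy.

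\begin{theorem}
\label{thm:orbit}
Suppose that the orbit of a rank-$r$ state $\rho$ has dimension $p\geq2$, and that it is nondegenerate and saturable at one point. Then:
\begin{enumerate}
\item[i)] $\rho$ commutes with every element of $[\mathfrak{g},\mathfrak{g}]$.
\item[ii)] $p\leq N-r/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\xi\in\mathfrak{g}$, let $L_{\xi}$ be the value of the commuting SLD form on the tangent vector $[\xi,\rho]$. By the uniqueness in Theorem \ref{thm:linear}, its value on $g[\xi,\rho]g^{\dag}$ is $gL_{\xi}g^{\dag}$. Pull $\dd L=0$ back to $G$ and evaluate it on left-invariant vector fields. This gives
\begin{equation}
L_{[\xi,\eta]}=[\xi,L_{\eta}]-[\eta,L_{\xi}]. \label{eq:cocycle}
\end{equation}
For any $\zeta\in\mathfrak{g}$ we have $\tr(L_{\zeta}[\xi,L_{\eta}])=\tr(\xi[L_{\eta},L_{\zeta}])=0$. Taking $\zeta=[\xi,\eta]$ in \eqref{eq:cocycle} yields $\tr(L_{[\xi,\eta]}^2)=0$, which proves i).

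For ii), we associate compact Riemann surfaces with the model and count functions on them, as in the classical proof of Clifford's theorem. There are four steps.

{\em Step 1: commuting pencils.} A Lie algebra of skew-Hermitian matrices is the direct sum of its center and its commutator subalgebra. By i), the tangent space at $\rho$ therefore has a basis $-i[H_l,\rho]$, $l=1,\ldots,p$, where the $-iH_l$ are central. Let $L_l$ be the corresponding SLDs. By \eqref{eq:cocycle}, $[H_l,L_m]=[H_m,L_l]$. Hence the matrices
$$
M_l(\lambda)=H_l+\lambda L_l
$$
commute for every $\lambda\in\mathbb{C}$. Such families are known as integrable matrices \cite{OY11}.

The SLD equation can be written as $Z_l\rho=\rho Z_l^{\dag}$, where $Z_l=M_l(-i/2)$. So $Z_l$ preserves $\cH_+$, and on $\cH_+$ the operators $\rho^{-1/2}Z_l\rho^{1/2}$ are Hermitian and commute. Thus $\cH_+$ is a direct sum of joint eigenspaces of the $Z_l$, with eigenvalue vectors $k\in\mathbb{R}^p$. Their dimensions $g_k$ satisfy $\sum_kg_k=r$.

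{\em Step 2: the spectral curves.} The $M_l$ generate a finite-dimensional commutative unital algebra over $\mathbb{C}(\lambda)$. Its elements are normal matrices at real $\lambda$ away from their poles, so it has no non-zero nilpotents. It is therefore a product of fields $\mathbb{F}_j$. Each $\mathbb{F}_j$ is the function field of a compact connected Riemann surface $C_j$, on which $\lambda$ has some degree $n_j$. On each $C_j$ the $M_l$ define meromorphic functions $f=(f_1,\ldots,f_p)$.

As a module, $\mathbb{C}(\lambda)^N\cong\bigoplus_j\mathbb{F}_j^{m_j}$, with $m_j\geq1$ and $\sum_jm_jn_j=N$. Hence, for $w\in\mathbb{C}^p$,
\begin{equation}
\det(xI-w\cdot M(\lambda))=\prod_j\chi_{j,w}(\lambda,x)^{m_j},\qquad
\chi_{j,w}=\prod_{z\in C_j:\,\lambda(z)=\lambda}(x-w\cdot f(z))^{e_z}, \label{eq:det}
\end{equation}
where $e_z$ is the ramification index of $\lambda$ at $z$. Thus $w\cdot f(z)$ is an eigenvalue of $w\cdot M(\lambda(z))$, and
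\begin{equation}
|f(z)|\leq C(1+|\lambda(z)|). \label{eq:growth}
\end{equation}
In particular, $\chi_{j,w}$ is a polynomial in $(\lambda,x)$. For real $w$ its coefficients are real, because its roots in $x$ are real whenever $\lambda$ is real.

{\em Step 3: a lower bound.} Let $p_j+1$ be the dimension of the complex span of $1,f_1,\ldots,f_p$ on $C_j$. Suppose that $w\cdot f$ is constant on every $C_j$. Then the normal matrix $w\cdot M(\lambda)$ has bounded spectrum as $\lambda\to+\infty$, so $\sum_lw_lL_l=0$ and $w=0$. Hence $p\leq\sum_jp_j$.

Let $\mathcal{V}_j$ be the space of functions $q(f)$ on $C_j$, where $q$ is a complex polynomial of degree at most two. At a fixed point of $C_j$, the non-zero functions in the span of $1,f_1,\ldots,f_p$ have $p_j+1$ different orders. Their pairwise products have at least $2p_j+1$ different orders. Therefore
\begin{equation}
\dim\mathcal{V}_j\geq2p_j+1. \label{eq:lower}
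\end{equation}

{\em Step 4: an upper bound.} For $z$ over $\pm i/2$ and $k$ as in Step 1, define
$$
o_z(k)=\min\bigl\{e_z,\ \min_l\mathrm{ord}_z(f_l-k_l)\bigr\},\qquad
\nu_j^{\pm}(k)=\sum_{z\in C_j:\,\lambda(z)=\pm i/2}o_z(k).
$$
Choose a real $w$ with $\mathrm{ord}_z(w\cdot(f-k))=\min_l\mathrm{ord}_z(f_l-k_l)$ for these finitely many $z$ and $k$. Restricting \eqref{eq:det} to a generic line through $(\pm i/2,w\cdot k)$ shows that $\nu_j^{\pm}(k)$ is the order of vanishing of $\chi_{j,w}$ at that point. Since $\chi_{j,w}$ and $w\cdot k$ are real, the two signs give the same number $\nu_j(k)$.

At $(-i/2,w\cdot k)$ the matrix in \eqref{eq:det} has nullity at least $g_k$, so its determinant vanishes to order at least $g_k$. With $\nu_j=\sum_k\nu_j(k)$, this gives
$$
\sum_jm_j\nu_j\geq r.
$$
Also $\nu_j\leq n_j$, because $o_z(k)>0$ only if $f(z)=k$.

At each $z\in C_j$ over $\pm i/2$, take the first $e_z$ Taylor coefficients in a local coordinate. This gives $2n_j$ linear functionals on $\mathcal{V}_j$. If they all vanish on $q(f)$, then $q(f)/(\lambda^2+1/4)$ has no poles by \eqref{eq:growth}, so it is constant. Their common kernel therefore has dimension at most one.

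On the other hand, $q(f)-q(k)$ vanishes at $z$ to order at least $o_z(k)$. So for each $k$ with $\nu_j(k)>0$, there are $2\nu_j(k)$ functionals that equal either $q(k)$ or zero. These sets of functionals are disjoint for different $k$, and each lowers the rank by at least $2\nu_j(k)-1\geq\nu_j(k)$. Hence $\dim\mathcal{V}_j\leq2n_j-\nu_j+1$. Together with \eqref{eq:lower}, this gives
$$
2p\leq\sum_j(2n_j-\nu_j)\leq\sum_jm_j(2n_j-\nu_j)\leq2N-r,
$$
which proves ii).
\end{proof}

\begin{corollary}
\label{cor:sensing}
The following hold for full-rank probes in finite dimension.
\begin{enumerate}
\item[i)] If $G$ is semisimple and does not fix the probe, then the QCRB of the orbit is saturable at no point. This remains true for full-rank probes that include ancillas, and for collective measurements on any finite number of copies.
\item[ii)] The largest dimension of a saturable unitary orbit in Hilbert space dimension $N$ is $\lfloor N/2\rfloor$. It is attained with commuting generators.
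\end{enumerate}
\end{corollary}
\begin{proof}
A compact semisimple Lie algebra has no subalgebra of codimension one, since the orthogonal line would be central. So the orbit in i) has $p\geq2$. As $[\mathfrak{g},\mathfrak{g}]=\mathfrak{g}$, Theorem \ref{thm:orbit} rules out saturation. Ancillas and tensor powers only change the representation.

The upper bound in ii) is Theorem \ref{thm:orbit} with $r=N$, the case $p=1$ being trivial. To attain it, write $\cH$ as a direct sum of $\lfloor N/2\rfloor$ two-level blocks and at most one further level. Take a block-diagonal full-rank $\rho$. Let $H_l$ be supported on block $l$ and not commute with $\rho$. The SLDs are then non-zero and supported on different blocks, so they commute.
\end{proof}

\vspace{0.2cm}
Part i) covers three-axis field estimation, $\rho_{\theta}=e^{-i\theta\cdot J}\rho\,e^{i\theta\cdot J}$ with $|\theta|<2\pi$, for any finite spin system. At $\theta=0$ one has $B_l=2iP_+J_lP_0$. So Theorem \ref{thm:orbit} also excludes every rank-deficient probe for which $\cH_0+J_1\cH_0+J_2\cH_0+J_3\cH_0$ has dimension $4r_0$.

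Part ii) should be compared with the limit of infinitely many copies, where the criterion is $\tr(\rho[L_l,L_m])=0$ \cite{RJD16}. For a real full-rank $\rho$ and diagonal generators the SLDs are purely imaginary, so this criterion holds. A generic such probe therefore allows all $N-1$ relative phases in that limit.

The first example below is explicit and has a moving optimal measurement. The second shows the need for the rank hypothesis.

\begin{example}
\label{ex:soliton}
Let $n=N$ and let the $Q_a$ be the coordinate projections. Let $q(u)$ be the rank-one projection with entries $q_{ab}=e^{u_a+u_b}/\sum_ce^{2u_c}$. The one-soliton solution of \eqref{eq:nwave} is $\gamma_{ab}=-2q_{ab}$, $a\neq b$. With $D=\mathrm{diag}(\dd u_a)$ we have $\dd q=qD(I-q)+(I-q)Dq$. Substitution then shows that \eqref{eq:frame} is solved by
$$
U=I-2q,\qquad W=\bigl(I-\tfrac23q\bigr)\,\mathrm{diag}(e^{u_1/2},\ldots,e^{u_N/2}).
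$$
Thus for any $\sigma_0$, of any rank, the family \eqref{eq:sigma} is saturated at every $u$ by measuring in the basis of columns of $I-2q(u)$.

Take $u_N=0$ and $\theta_a=u_a$ for $a<N$. If $\sigma_0$ is generic of rank $r\geq3$, then the data at $\theta=0$ are of the kind used in the proof of Lemma \ref{lem:generic}. The model is then nondegenerate near $\theta=0$.
\end{example}

\begin{remark}
At a nondegenerate point with $r_0\geq1$, the identity $B\wedge B^{\dag}=0$ cannot hold. Otherwise Definition \ref{def:nondeg}, applied to the columns of $B^{\dag}\wedge\dd\theta_l$, would give $B=0$, which is degenerate. By \eqref{eq:pcc}, Conditions 1 and 3 of \cite{Nurdin24} therefore both fail at every such point that is saturable. Example \ref{ex:soliton} with $N=4$ and $r=3$ shows that these conditions are not necessary, even for saturation on an open set, contrary to the statement in \cite{Nurdin24}. See \cite{CSLA24} for related examples at a single point.
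\end{remark}

\begin{example}
\label{ex:rank2}
When $p=N-1$, Lemma \ref{lem:generic} gives generic nondegeneracy for all $r\geq3$. This example shows that Theorem \ref{thm:main} fails for $r=2$, for every $N\geq3$.

For $y\in\mathbb{R}^N$ near $\mathbf{1}$, put
$$
\varphi(y)=\frac12\sum_{k=1}^Nky_k^2+\frac{(y_1-y_2)^2(y_1-y_3)}{y_1},\qquad V=[\,y\;\;\nabla\varphi\,],\qquad\rho=\frac{VV^{\top}}{\tr(VV^{\top})}.
$$
The function $\varphi$ is homogeneous of degree two, so $\rho$ depends only on the ray through $y$. Let $e_k(y)$ and $\mu_k(y)$ be the orthonormal eigenvectors and the eigenvalues of the Hessian of $\varphi$. At $y=\mathbf{1}$ they are the coordinate vectors and $\mu_k=k$. Euler's identity gives
$$
e_k^{\top}V=(e_k\cdot y)\,[\,1\;\;\mu_k\,],\qquad e_k^{\top}\dd V=(e_k\cdot\dd y)\,[\,1\;\;\mu_k\,].
$$
Hence $\dd V=\Lambda V/2$, where
$$
\Lambda=\sum_k\omega_ke_ke_k^{\top},\qquad\omega_k=2\,\frac{e_k\cdot\dd y}{e_k\cdot y}.
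$$
The $\omega_k$ are independent, and $\Lambda-\tr(\rho\Lambda)I$ is a commuting SLD form. So this is an everywhere saturable model of rank two with $N-1$ parameters.

Suppose that near $\mathbf{1}$ it were a submodel of an $n$-wave model. Then $n=N$, and $u$ is a local diffeomorphism modulo $\mathbb{R}\mathbf{1}$. Any two choices of SLDs agree on the support. Hence the $\Pi_aV$ span the same $N$-dimensional real space as the $e_ke_k^{\top}V$. Since the $\mu_k$ are distinct, the only matrices of rank one in this space are the multiples of a single $e_ke_k^{\top}V$. After relabeling, therefore, $\Pi_k=e_ke_k^{\top}$ and $\omega_k=\dd u_k+\alpha$ for a common one-form $\alpha$.

The form $\sum_k\Pi_k\,\dd u_k$ is closed, and $\dd\dd V=0$ gives $(\dd\Lambda)V=0$. So $\alpha$ is closed, and hence so is $\omega_1$. It follows that $\epsilon=e_1\cdot\dd y$ satisfies $\epsilon\wedge\dd\epsilon=0$. However, first-order perturbation theory at $y=\mathbf{1}$ gives
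$$
(\epsilon\wedge\dd\epsilon)(e_1,e_2,e_3)=\partial_1\partial_2\partial_3\varphi\,\Bigl(\frac{1}{\mu_1-\mu_3}-\frac{1}{\mu_1-\mu_2}\Bigr)=1.
$$
By continuity, the same contradiction arises at all nearby points.
\end{example}

\section{Conclusion}
\label{sec:conclu}

For full-rank models, and more generally for nondegenerate ones, the PDE that governs single-copy saturation of the QCRB on an open set is the $n$-wave equation. On an open dense set, every such model lies locally in the envelope of one of its own curves. Conversely, every smooth curve whose SLD has a constant number $n\geq2$ of distinct eigenvalues has an envelope. Applied to unitary orbits, the same differential identities rule out saturation for semisimple groups with full-rank probes, and they limit such probes to $\lfloor N/2\rfloor$ phases.

Degenerate models are not classified here. They include all models with $(p+1)r<3N$, and Example \ref{ex:rank2} shows that they can behave differently. At points outside $\Theta^{\circ}$, equation \eqref{eq:flat} holds but no normal form has been obtained. It also remains open whether the bound $p\leq N-r/2$ holds for all saturable models with commuting generators, without nondegeneracy.

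\appendix

\section{The Cauchy problem for the $n$-wave equation}
\label{app:cauchy}

The proof below integrates along characteristic hyperplanes, in the manner of Darboux, and uses the standard quadratic conservation laws of the equation. Blow-up is excluded by a monotonicity property of their potentials.

\begin{lemma}
\label{lem:cauchy}
Let $v:\mathcal{I}\to\mathbb{R}^n$ be smooth with $\dot v_1>\cdots>\dot v_n$, and let $\cB$ be the box defined by $v$ as in Theorem \ref{thm:extension}. Let $g(t)$ be smooth and Hermitian with zero diagonal blocks. Then \eqref{eq:nwave} has a unique smooth solution on $\cB$ that is Hermitian, has zero diagonal blocks, is invariant under translation by $\mathbb{R}\mathbf{1}$, and satisfies $\gamma(v(t))=g(t)$.
\end{lemma}
\begin{proof}
We work modulo $\mathbb{R}\mathbf{1}$, with coordinates $x_m=u_m-u_{m+1}$. For a compact interval $J\subset\mathcal{I}$, let $\cB_J$ be the compact box whose sides are $(v_m-v_{m+1})(J)$. It suffices to prove existence and uniqueness on each $\cB_J$.

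{\em Step 1: an integral equation.} For $u\in\cB_J$, define $t_m(u)\in J$ by $(v_m-v_{m+1})(t_m)=x_m$. Put
$$
\delta(u)=\max_mt_m-\min_mt_m.
$$
Then $\delta=0$ exactly on the curve. The set $\{\delta\leq h\}$ is the union of the boxes $\cB_{J'}$ with $J'\subseteq J$ of length at most $h$.

Fix $a\neq b$. Up to sign, $u_a-u_b$ is a sum of consecutive coordinates $x_m$. So there is a unique $\tau\in[\min t_m,\max t_m]$ with $(v_a-v_b)(\tau)=u_a-u_b$, and $\tau$ is a smooth function of $u_a-u_b$. Set
$$
u^s=(1-s)v(\tau)+su,\qquad y_c=(u_c-u_a)-(v_c-v_a)(\tau).
$$
These quantities depend only on the unordered pair $\{a,b\}$, and $|y_c|\leq C\delta(u)$. The difference $u_a-u_b$ is constant along the segment $u^s$, $0\leq s\leq1$. Hence every solution satisfies
\begin{equation}
\gamma_{ab}(u)=g_{ab}(\tau)+\sum_{c\neq a,b}y_c\int_0^1(\gamma_{ac}\gamma_{cb})(u^s)\,\dd s. \label{eq:volterra}
\end{equation}

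The derivatives $\dot v_m-\dot v_{m+1}$ lie between two positive constants on $J$. Let $\kappa\in(0,1]$ be their ratio. Then $t_m(u^s)$ lies between $\tau$ and $t_m(u)$, and its distance from $t_m(u)$ is at least $\kappa(1-s)|t_m(u)-\tau|$. Therefore
$$
\delta(u^s)\leq\bigl(1-\kappa(1-s)\bigr)\delta(u).
$$
With the weighted norm $|X|_{\mu}=\sup e^{-\mu\delta}\|X\|$, it follows that
\begin{equation}
e^{-\mu\delta(u)}\,\delta(u)\int_0^1\|X(u^s)\|\,\dd s\leq\frac{|X|_{\mu}}{\kappa\mu}. \label{eq:weight}
\end{equation}
The same estimate holds on each sub-box $\cB_{J'}$. Applying it with large $\mu$ to the difference of two continuous solutions of \eqref{eq:volterra} proves uniqueness.

{\em Step 2: a truncated equation.} Define
$$
\mathcal{E}=\int_J\sum_{a<b}\|g_{ab}\|^2(\dot v_a-\dot v_b)\,\dd t,\qquad R=\max_{a,b}\max_J\|g_{ab}\|+4\mathcal{E}.
$$
Multiply the integrand of \eqref{eq:volterra} by a smooth, real, compactly supported function of $\gamma(u^s)$ that equals one when all blocks have norm at most $R+1$. The nonlinearity is now globally Lipschitz. By \eqref{eq:weight}, the right side is a contraction for large $\mu$, and it preserves Hermiticity. Let $\gamma$ be its continuous fixed point.

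The Picard iterates that start from zero are smooth. Differentiate the iteration $k$ times. The terms containing $k$-th derivatives of the previous iterate retain the undifferentiated factor $y_c$, so \eqref{eq:weight} makes them contractive for large $\mu$. All other terms involve only derivatives of lower order. By induction on $k$, the iterates are bounded in every $C^k$ norm. Hence $\gamma$ is smooth.

In Steps 3 and 4, let $\cB_{J'}$ be a sub-box with non-empty interior on which the cutoff equals one.

{\em Step 3: the differential equations hold on $\cB_{J'}$.} For distinct $a,b,c$, put $S^c_{ab}=\partial_c\gamma_{ab}-\gamma_{ac}\gamma_{cb}$, where $\partial_c=\partial/\partial u_c$. Fix $a,b$ and write $\eta_c=\gamma_{ac}\gamma_{cb}$. Differentiate \eqref{eq:volterra} in $u_c$, which leaves $\tau$ fixed, and subtract the identity $\eta_c(u)=\int_0^1\frac{\dd}{\dd s}[s\,\eta_c(u^s)]\,\dd s$. The result is
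$$
S^c_{ab}(u)=\sum_{e\neq a,b,c}y_e\int_0^1s\,(\partial_c\eta_e-\partial_e\eta_c)(u^s)\,\dd s.
$$
When the derivatives are expressed through $S$, the cubic terms cancel and leave
$$
\partial_c\eta_e-\partial_e\eta_c=S^c_{ae}\gamma_{eb}+\gamma_{ae}S^c_{eb}-S^e_{ac}\gamma_{cb}-\gamma_{ac}S^e_{cb}.
$$
So $S$ satisfies a homogeneous linear equation to which \eqref{eq:weight} applies. Hence $S=0$.

{\em Step 4: all blocks have norm at most $R$ on $\cB_{J'}$.} For distinct $a,b,c$, equation \eqref{eq:nwave} gives
$$
\partial_c\|\gamma_{ab}\|^2=2\Re\,\tr(\gamma_{ba}\gamma_{ac}\gamma_{cb})=\partial_b\|\gamma_{ac}\|^2.
$$
So there are functions $\phi_a$ on the box with
$$
\dd\phi_a=\sum_{b\neq a}\|\gamma_{ab}\|^2\,\dd(u_b-u_a).
$$
The sums $\Phi_m=-(\phi_1+\cdots+\phi_m)$ satisfy
$$
\dd\Phi_m=\sum_{a\leq m<b}\|\gamma_{ab}\|^2\,\dd(u_a-u_b).
$$
Thus $\Phi_m$ is non-decreasing in each coordinate $x_l$. Its extreme values are taken at the lowest and highest corners of the box, and the curve $v$ joins these corners. Hence the oscillation of $\Phi_m$ is at most $\mathcal{E}$, and that of $\phi_a=\Phi_{a-1}-\Phi_a$ is at most $2\mathcal{E}$.

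Fix $u\in\cB_{J'}$ and $a\neq b$. Choose representatives of $u$ and $v(\tau)$ in $\mathbb{R}^n$ that agree in the coordinates $a$ and $b$, and let $w$ be their coordinatewise maximum. Each difference $w_m-w_{m+1}$ lies between the corresponding differences for $u$ and $v(\tau)$, so $w\in\cB_{J'}$. On the segment from either point to $w$, the coordinates $a$ and $b$ are constant and the others are non-decreasing. The change of $\gamma_{ab}$ along each segment therefore has norm at most
$$
\int\sum_{c\neq a,b}\|\gamma_{ac}\|\,\|\gamma_{cb}\|\,\dd u_c\leq\frac12\int(\dd\phi_a+\dd\phi_b)\leq2\mathcal{E}.
$$
Hence $\|\gamma_{ab}(u)\|\leq\|g_{ab}(\tau)\|+4\mathcal{E}\leq R$.

{\em Step 5: the cutoff is never active.} Consider the set of $h\geq0$ for which all blocks have norm at most $R$ on $\{\delta\leq h\}$. It contains $0$. It is closed, because every $u$ with $\delta(u)>0$ is a limit of points $u^s$ with smaller $\delta$. If it contains $h$, then by compactness all blocks have norm below $R+1$ on $\{\delta\leq h+\varepsilon\}$ for some $\varepsilon>0$. Steps 3 and 4 then show that it contains $h+\varepsilon$. So it contains every $h\geq0$. The cutoff therefore equals one on $\cB_J$, and $\gamma$ solves \eqref{eq:nwave} there by Step 3.
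\end{proof}

\end{document}
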